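\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Training Wide, High-Gain Threshold Networks\\ to Capacity with Forward Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Step activations make a training loss piecewise constant. Forward-only
optimizers search such losses by evaluating perturbed models, often within a
small random subspace of each layer. We determine how small these subspaces
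can be and give an optimizer that works down to this limit. Our setting is
squared-loss regression on $n$ separated inputs with arbitrary normalized
labels. The random network has a fixed number $L$ of step layers, a symmetric
initialization, a frozen readout with polynomially large gain, and
sufficiently large polynomial width. Layer $l$ is searched in
$\lfloor\kappa_ln\rfloor$ random directions, with $\kappa_l>0$ fixed. If
$\sum_l2^{L+1-l}\kappa_l>1$, an evolution strategy with shrinking layerwise
radii reaches loss $n^{-\alpha}$ with high probability, using
$n(\log n)^{O(1)}$ scalar loss evaluations. Here $\alpha$ is any constant, and
the required width depends on it. If the sum is below one, then with high
probability no parameter vector has loss below an inverse power of $\log n$.
In this regime, each hard layer between a search coordinate and the output
doubles the number of labels that the coordinate can fit. The evaluation count
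is optimal up to logarithmic factors. The results are asymptotic and concern
training error.
\end{abstract}

\section{Introduction}

Sign units, spike counts, and activation quantizers are step functions. The
training loss of a network built from them has zero gradient almost everywhere
in the hidden weights. One response is to dispense with the backward pass and
select updates by comparing the losses of perturbed networks
\cite{salimans,le}.

Le \cite{le} develops this approach in PolyStep. The cost of a fresh PolyStep
update is proportional to the number of search coordinates, so each layer is
restricted to a fixed random subspace. The accompanying convergence theorem
bounds the gradient of a smoothed loss at one fixed resolution, up to a bias
floor. As that paper notes, such a bound is compatible with a poor training
loss. It also leaves open whether the chosen subspaces contain a good network
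at all. We take up the question behind both issues: \emph{how many search
coordinates does a hard network need, and can loss evaluations find a solution
with that many?}

For a regular parameterization, fitting $n$ real labels requires about $n$
coordinates. Thresholds change this count. Perturbing the input of a wide step
layer by $\epsilon$ switches a fraction of order $\epsilon$ of its units, and
therefore moves its normalized output by order $\sqrt\epsilon$. Each later
step layer takes another square root. The resulting map is rough enough for a
low-dimensional parameter set to come close to every point of a region in a
higher-dimensional output space. It is not evident that a local method can use
this roughness, since the loss has no useful derivative at any point.

We show that a local method can use all of it. Our results concern wide random
networks with symmetric initialization and large output gain, trained on
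separated inputs (Assumption~\ref{asm}). We make three contributions:
\begin{itemize}
\item We identify the interpolation threshold. With $k_l$ search coordinates
in layer $l$ of $L$, it lies at
\[
 n\;=\;2^Lk_1+2^{L-1}k_2+\cdots+2k_L,
\]
up to any fixed relative margin. The formula does not depend on the number,
positions, or heights of the jumps of the activation (Theorem~\ref{thm:main}).
\item We prove global convergence of a forward-only method on the whole
feasible side of this threshold. It uses $n(\log n)^{O(1)}$ values of the total
loss, while every method needs $\Omega(n)$ for random labels. Its probe radius
in each layer is proportional to the square of the radius in the next
(Sections~\ref{sec:alg} and~\ref{sec:global}).
\item We explain why the method does not get trapped. At a critical error
level, either shrinking the probes reduces the smoothed residual fast enough,
or a positive fraction of all directions have negative curvature. The
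inequality that gives this alternative becomes tight exactly at the
interpolation threshold (Section~\ref{sec:landscape}).
\end{itemize}

The optimizer is an evolution strategy with linear cost weights and joint
Gaussian probes. We do not analyze the softmax update of PolyStep, and our
width and logarithmic factors are far from practical values.
Section~\ref{sec:discussion} discusses these limits.

\section{Problem Setting}\label{sec:problem}

We are given unit inputs $a_1,\ldots,a_n$ in a Euclidean space of any
dimension, and labels $y\in\R^n$. The activation $\sigma$ is a nonconstant,
right-continuous step function with finitely many jumps. We scale it so that
$\E\sigma(X)^2=1$ for a standard Gaussian $X$. Examples are the sign function,
a finite staircase, and the spike count of a leaky integrate-and-fire unit
under a constant current over a fixed time window.

The search coordinates are $\theta=(\theta_1,\ldots,\theta_L)\in\R^k$, with
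$\theta_l\in\R^{k_l}$ and $k=\sum_lk_l$. We use the symmetric initialization
familiar from \cite{chizat}: two fully connected branches of width $m$ start
from the same weights and have opposite readouts. For $l=1,\ldots,L$, set
\begin{equation}\label{eq:model}
\begin{gathered}
 W_l^\pm(\theta_l)=\frac{W_{l,0}+\sum_{j=1}^{k_l}\theta_{l,j}W^\pm_{l,j}}
 {\sqrt{1+\|\theta_l\|^2}},\qquad
 h^\pm_{0,i}=a_i,\qquad
 h^\pm_{l,i}=\frac{\sigma\big(W_l^\pm(\theta_l)h^\pm_{l-1,i}\big)}{\sqrt m},\\
 f_i(\theta)=\frac g{\sqrt2}\,\big\langle\xi,\,h^+_{L,i}-h^-_{L,i}\big\rangle,
 \qquad \Ls(\theta)=\frac1n\|f(\theta)-y\|^2 .
\end{gathered}
\end{equation}
The matrices $W_{l,0},W^\pm_{l,j}$ and the readout $\xi\in\R^m$ have
independent standard Gaussian entries and remain fixed. We call $g$ the
\emph{gain}. Note that $f(0)=0$. For sign or Heaviside units, the denominator
in $W_l^\pm$ has no effect, and each layer is searched in an affine random
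subspace. An \emph{evaluation} returns the single number $\Ls(\theta)$.

\begin{assumption}[Data and scaling]\label{asm}
Fix $L\geq1$, $\sigma$, $\Delta\in(0,1]$, $\kappa_1,\ldots,\kappa_L>0$,
$G\geq10$, and $\alpha>0$. As $n\to\infty$, assume:
\begin{itemize}
\item[(i)] $|\langle a_i,a_j\rangle|\leq1-\Delta$ for $i\ne j$, and
$\|y\|^2=n$, with the data chosen independently of the weights;
\item[(ii)] $k_l=\lfloor\kappa_ln\rfloor$;
\item[(iii)] $g=n^G$ and $m\geq n^{3^L(2G+\alpha+22)}$.
\end{itemize}
\end{assumption}

We use the notation
\[
 \nu_l=2^{L+1-l},\qquad \chi=\sum_l\nu_l\kappa_l,\qquad
 \Lambda=(\log n)^2,\qquad D_s=\diag\big(s^{\nu_l/2}I_{k_l}\big)_{l\leq L}.
\]
Positive constants $c,C$ may change between occurrences. They depend only on
the fixed quantities in Assumption~\ref{asm}, and inequalities are asserted
for large $n$. High probability means probability $1-o(1)$, uniformly in the
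data and the width. Norms are Euclidean or operator norms, except for the
Frobenius norm $\|\cdot\|_F$ and the indicated $L^p$ and maximum norms.

\section{Algorithm}\label{sec:alg}

\subsection{Layerwise Probe Radii}

Let $\sigma$ jump by $J_j$ at the point $x_j$, and put
$c_\sigma=\pi^{-1}\sum_jJ_j^2e^{-x_j^2/2}$. For $s\in[0,\infty)^L$, define
\begin{equation}\label{eq:gamma}
 \Gamma_0=0,\qquad \Gamma_l(s)=c_\sigma\sqrt{s_l+\Gamma_{l-1}(s)},\qquad
 \Gamma=\Gamma_L .
\end{equation}
For $w\in\R^k$, write $\Gamma[w]=\Gamma(\|w_1\|^2,\ldots,\|w_L\|^2)$. This is
the leading term in the squared change of the last hidden layer under a small
displacement $w$. It satisfies $\Gamma[D_sw]=s\Gamma[w]$ for scalar $s>0$.

The dilations $D_s$ fix how the radii shrink. We choose their constant factors
so that the share of layer $l$ in the output variation equals its share of
$\chi$. Let $\beta_l=\kappa_l/\chi$ and $P_l=\sum_{j\leq l}\nu_j\beta_j$, so
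that $P_0=0$ and $P_L=1$. Starting from $v_L=1$, define
\begin{equation}\label{eq:tau}
 \tau_l=\frac{v_l^2}{c_\sigma^2}\Big(1-\frac{P_{l-1}}{P_l}\Big),\qquad
 v_{l-1}=\frac{v_l^2}{c_\sigma^2}\,\frac{P_{l-1}}{P_l},\qquad l=L,\ldots,1 .
\end{equation}
The probe law is
\[
 Z\sim\mathcal N(0,\Sigma),\qquad
 \Sigma=\diag\Big(\frac{\tau_l}{2k_l}I_{k_l}\Big)_{l\leq L}.
\]
We write $Z'$ for an independent copy. Then $\|Z_l-Z'_l\|^2$ concentrates at
$\tau_l$.

\subsection{The Update}

Algorithm~\ref{alg} proceeds in stages indexed by a loss scale $t$. A stage
begins with a small random displacement, takes cost-weighted steps, and ends
by reducing $t$. We have not optimized the powers of $\Lambda$.

\begin{algorithm}[ht]
\caption{Forward-only search with shrinking layerwise radii}\label{alg}
\KwIn{Loss evaluator $\Ls$; the constants $n,\kappa_l,c_\sigma,g,\alpha$}
$\theta\leftarrow0$, $t\leftarrow16$, $N\leftarrow\lceil n\Lambda^{37}\rceil$,
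$T\leftarrow\lceil\Lambda^2\rceil$, $\varepsilon\leftarrow\Lambda^{-8}$\;
\While{$t>n^{-\alpha}/\Lambda$}{
 $\delta\leftarrow t/g^2$\;
 Draw $w_0\sim\mathcal N(0,\varepsilon^2I/k)$ and set
 $\theta\leftarrow\theta+D_\delta w_0$\;
 \For{$T$ steps}{
  Draw independent probes $Z^1,\ldots,Z^N$\;
  $\ell_j\leftarrow\Ls(\theta+D_\delta Z^j)/t$ for $j\leq N$, and
  $\bar\ell\leftarrow N^{-1}\sum_j\ell_j$\;
  $\widehat v\leftarrow(N-1)^{-1}\sum_j(\ell_j-\bar\ell)\,\Sigma^{-1}Z^j$\;
  $\theta\leftarrow\theta-\Lambda^{-1}D_\delta\widehat v$\;
 }
 $t\leftarrow(1-\Lambda^2\varepsilon^2)\,t$\;
}
\Return $\theta+D_{t/g^2}Z$ for a fresh probe $Z$
\end{algorithm}

There are $O(\Lambda^{14.5})$ stages and $O(\Lambda^{16.5})$ steps. The total
number of evaluations is therefore at most $n\Lambda^{54}$.

\section{Theoretical Analysis}\label{sec:theory}

We first state the threshold and two results that calibrate it. We then
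describe the local law of the network, the geometry of its smoothed residual,
and the accuracy of the update direction. These three facts give convergence.
A covering argument gives the converse.

\subsection{The Interpolation Threshold}

\begin{theorem}[Forward-only training up to capacity]\label{thm:main}
Suppose Assumption~\ref{asm} holds.
\begin{itemize}
\item[(a)] If $\chi>1$, then with high probability Algorithm~\ref{alg} returns
$\theta$ with $\Ls(\theta)\leq n^{-\alpha}$. It uses at most
$n(\log n)^{108}$ evaluations.
\item[(b)] If $\chi<1$, then with high probability
$\inf_{\theta\in\R^k}\Ls(\theta)\geq(\log n)^{-12/(1-\chi)}$.
\end{itemize}
\end{theorem}

Placing almost all coordinates in the first layer makes $k/n$ arbitrarily
close to $2^{-L}$ in part~(a). The gain can remain $n^{10}$ for every $\alpha$;
only the required width grows. The bound in part~(b) holds however large the
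width is. The next proposition shows that a regular parameterization cannot
behave as in part~(a) when $k/n$ is bounded below one, and that the evaluation
count is nearly optimal.

\begin{proposition}[Two reference bounds]\label{prop:reference}
Let $y$ be uniform on the sphere of radius $\sqrt n$, independently of a map
$f$ into $\R^n$, and let $\Ls=\|f-y\|^2/n$.
\begin{itemize}
\item[(a)] Suppose $f$ is $n^C$-Lipschitz on a ball of radius $n^C$ in $\R^k$,
where $k\leq\kappa n$ and $\kappa<1$. With high probability, $\Ls\geq n^{-C'}$
on this ball, for some $C'=C'(C,\kappa)$.
\item[(b)] Any algorithm that knows $f$ and learns about $y$ only through $Q$
evaluations returns a point with $\Ls\leq1/2$ with probability at most
$2(Q+1)/n$.
\end{itemize}
\end{proposition}

\begin{proof}
For (a), cover the image by $(3n^{2C}/\eta)^k$ balls of radius $\eta<1$. A ball
of radius $2\eta\sqrt n$ contains $y$ with probability $O(\eta)^{n-1}$. The
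union bound tends to zero when $\eta$ is a sufficiently large negative power
of $n$.

For (b), we may assume $Q<n$. An evaluation at $\theta$ reveals only
$\langle f(\theta),y\rangle$. Orthonormalize the $Q$ queried vectors
$f(\theta)$ and the returned one, adding vectors if they are dependent. Each
new direction is determined by earlier answers and the algorithm's own
randomness. By rotation invariance, the projection of $y$ on these $Q+1$
directions has expected squared norm $Q+1$. Loss at most $1/2$ requires that
squared norm to be at least $n/2$. Apply Markov's inequality.
\end{proof}

\subsection{From Jumps to a Local Scaling Law}

Let $\Phi(\rho)=\E\sigma(X)\sigma(Y)$ for standard Gaussians with correlation
$\rho$. For $q\in[-1,1]^L$, define $n\times n$ matrices entrywise by
\[
 K_0=(\langle a_i,a_j\rangle)_{ij},\qquad K_l=\Phi(q_lK_{l-1}),\qquad
 K(q)=K_L,\qquad V(s)=2\big(K(\mathbf1)-K(\mathbf1-s/2)\big).
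\]
Write $\hat\theta_l=(1,\theta_l)/\sqrt{1+\|\theta_l\|^2}$. Given
$\theta,\theta'$, let $q_l=\langle\hat\theta_l,\hat\theta'_l\rangle$, and let
$q^\circ_l$ be the product of the first coordinates of $\hat\theta_l$ and
$\hat\theta'_l$.

\begin{lemma}[Network covariance]\label{lem:kernel}
Under Assumption~\ref{asm}:
\begin{itemize}
\item[(i)] $|V(s)_{ij}-\mathbf1\{i=j\}\Gamma(s)|\leq C\Gamma(s)^2$ for
$s\in[0,4]^L$.
\item[(ii)] $V(s)\succeq c\,\Gamma(s)(\log n)^{-1}I$ for $s\in[0,2]^L$.
\item[(iii)] With high probability over the hidden weights, for all
$\theta,\theta'$, every entry of
\[
 \Cov_\xi\big(f(\theta),f(\theta')\big)-g^2\big(K(q)-K(q^\circ)\big)
\]
is $O(g^2m^{-3^{-L}})$. The tuple $(h^\pm_{L,i})_{i\leq n}$ takes at most
$m^{O(n)}$ values as $\theta$ varies.
\end{itemize}
\end{lemma}

Appendix~\ref{app:kernel} gives the proof. From now on, we condition on hidden
weights satisfying (iii). Then $f$ is a centered Gaussian process, because it
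is linear in $\xi$.

Call $(\theta,t)$ \emph{admissible} if $\|\theta\|\leq1/g$ and
$n^{-\alpha-1}\leq t\leq16$. At such a base point, set $\delta=t/g^2$ and
define, for $w\in\R^k$ and scalar $s>0$,
\begin{equation}\label{eq:local}
\begin{gathered}
 F(w)=\frac{f(\theta+D_\delta w)-y}{\sqrt t},\qquad
 r(w,s)=\E_ZF(w+D_sZ),\\
 u(w,s)=\frac{\|r(w,s)\|^2}n,\qquad \Psi(w,s)=\frac{u(w,s)}s .
\end{gathered}
\end{equation}
The quantity $U(\theta,t)=u(0,1)$ is the mean squared smoothed residual,
measured in units of $t$. Changing the base point gives
\begin{equation}\label{eq:rebase}
 U(\theta+D_\delta w,\,ts)=\Psi(w,s).
\end{equation}
We will show that $U$ remains bounded as $t$ decreases.

\begin{lemma}[Local covariance and initial value]\label{lem:local}
At an admissible base point,
\begin{equation}\label{eq:cov}
 \Cov\big(F(w),F(w')\big)=\delta^{-1}K(\mathbf1)-\tfrac12\Gamma[w-w']\,I
 -R(w,w')+E(w,w').
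\end{equation}
Here $\|E(w,w')\|\leq n^{-18}(1+\|w\|+\|w'\|)^3$. The kernel
$R=\delta^{-1}K(q^\circ)$ is positive semidefinite and depends on $w$ only
through the radii $\|\theta_l+\delta^{\nu_l/2}w_l\|$, and likewise on $w'$.
Moreover, $U(0,16)\to1/16$ in probability.
\end{lemma}

The proof is also in Appendix~\ref{app:kernel}. The examples are correlated
through the first term of Eq.~\ref{eq:cov}, but this term vanishes on
differentiation. The singular term is a multiple of the identity. This is why
the geometry of the inputs does not enter the threshold.

\subsection{Descent by Shrinking or by Curvature}\label{sec:landscape}

In this and the next two subsections, assume $\chi>1$. Define
\[
 A_l=\partial_l\Gamma(\tau),\qquad B_{lj}=-\partial_l\partial_j\Gamma(\tau),
 \qquad b=1-\sum_l\beta_l,\qquad u_*=\frac{\chi b^2}2 .
\]
Since $\sum_l\nu_l\beta_l=1$ and $\nu_l\geq2$, we have
$b=\sum_l(\nu_l-1)\beta_l\geq1/2$. In particular, $u_*>1/8$.

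The Hessian of $u/2$ is close to a Wishart matrix, plus a symmetric Gaussian
matrix, plus a scalar $d_l$ on each block. The heat equation expresses
$\partial_su$ as a positive combination of these same scalars. If the Hessian
has few negative eigenvalues, its resolvent equations force this combination
to be large. The following inequality makes that constraint explicit.

\begin{lemma}[The critical inequality]\label{lem:ineq}
All $A_l$ and $B_{lj}$ are positive. For every $u>0$ and
$S_1,\ldots,S_L>0$,
\begin{equation}\label{eq:critical}
 \sum_l\nu_l\tau_l\bigg(\frac{\kappa_l}{S_l}+2u\sum_jB_{lj}S_j
 -\frac{A_l}{1+\sum_jA_jS_j}\bigg)
 \;\geq\;2u+(\chi-1)b^2-\big(\sqrt{2u}-\sqrt{2u_*}\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\partial_l\Gamma=\prod_{j\geq l}c_\sigma/(2\sqrt{s_j+\Gamma_{j-1}})$.
Every factor is positive and nonincreasing, and the last has a negative
derivative in every variable. This proves positivity. Eq.~\ref{eq:tau} gives
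$\Gamma_l(\tau)=v_l$, so $\Gamma(\tau)=1$. Logarithmic differentiation of
Eq.~\ref{eq:gamma} yields
\[
 \tau_lA_l=\frac12\Big(1-\frac{P_{l-1}}{P_l}\Big)
 \prod_{j>l}\frac{P_{j-1}}{2P_j}=\beta_l .
\]
The scaling of $\Gamma$ implies $\sum_l\nu_ls_l\partial_l\Gamma=\Gamma$.
Differentiating once more gives $\sum_l\nu_l\tau_lB_{lj}=(\nu_j-1)A_j$. With
$\mu_l=A_lS_l$, the left side of Eq.~\ref{eq:critical} therefore equals
\[
 \chi\sum_l\frac{\nu_l\beta_l^2}{\mu_l}+2u\sum_l(\nu_l-1)\mu_l
 -\frac1{1+\sum_l\mu_l}.
\]
Since $b+\sum_l\beta_l=1$, Cauchy--Schwarz gives
$(1+\sum_l\mu_l)^{-1}\leq b^2+\sum_l\beta_l^2/\mu_l$. Also
$\chi\nu_l-1\geq\chi(\nu_l-1)$. The expression is thus at least
\[
 \sum_l(\nu_l-1)\Big(\frac{\chi\beta_l^2}{\mu_l}+2u\mu_l\Big)-b^2
 \;\geq\;2b\sqrt{2\chi u}-b^2,
\]
which is the right side of Eq.~\ref{eq:critical}.
\end{proof}

Near $u=u_*$, the right side exceeds $2u$ by about $(\chi-1)b^2$. This margin
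gives the following alternative, uniformly over the region that the algorithm
can visit.

\begin{theorem}[Geometry of the smoothed residual]\label{thm:landscape}
Suppose Assumption~\ref{asm} holds and $\chi>1$. There is a constant
$\gamma>0$ with the following property. For each admissible $t$, with
probability at least $1-Ce^{-n}$ over $\xi$, every $\theta$ with
$\|\theta\|\leq1/g$ satisfies:
\begin{itemize}
\item[(i)] If $U(\theta,t)\leq u_*+2$, the derivatives of $\Psi$ of orders one
through three have norm at most $\Lambda/2$ on
$\{\|w\|\leq1,\ 1/2\leq s\leq1\}$.
\item[(ii)] If $|U(\theta,t)-u_*|\leq\gamma$, then either
$\partial_s\Psi(0,1)\geq\gamma$, or $\nabla_w^2\Psi(0,1)$ has at least
$\gamma n$ eigenvalues that are at most $-\gamma$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:landscape} gives the proof. In the first case of (ii),
reducing $t$ lowers $U$ without any change of parameters. In the second, a
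random displacement has a substantial component along unstable directions.

\subsection{What the Scalar Costs Reveal}

The algorithm observes squared norms of residuals, whereas $u$ is the squared
norm of an averaged residual. The mean probe cost exceeds $u$ by the variance
of the outputs across probes. This variance is as large as $u$, but its
gradient is negligible.

\begin{lemma}[Accuracy of the update direction]\label{lem:estimator}
For each admissible $t$, the following holds with probability at least
$1-Ce^{-n}$ over $\xi$. At every $\theta$ with $\|\theta\|\leq1/g$ and
$U(\theta,t)\leq u_*+1$, fresh probes satisfy
\[
 \Pr\big(\|\widehat v-\nabla_w\Psi(0,1)\|>\Lambda^{-9}\big)\leq C\Lambda^{-17},
 \qquad
 \Pr\big(\Ls(\theta+D_\delta Z)>\Lambda t\big)\leq C/\Lambda .
\]
\end{lemma}

The proof is in Appendix~\ref{app:estimator}.

\subsection{Global Convergence}\label{sec:global}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
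The scales $t$ are deterministic, admissible, and polylogarithmic in number.
With high probability, Theorem~\ref{thm:landscape} and
Lemma~\ref{lem:estimator} hold at all of them, and $U(0,16)\leq u_*$ by
Lemma~\ref{lem:local}. Fix such a network. We show by induction that
$U\leq u_*$ at the start of every stage.

We stop the argument if a direction has error above
$\Lambda^{-9}=\varepsilon/\Lambda$ while the hypotheses of
Lemma~\ref{lem:estimator} hold. The total probability of this event is
$O(\Lambda^{16.5}\Lambda^{-17})=o(1)$. Until then, every step has length at
most one in local coordinates, by Theorem~\ref{thm:landscape}(i). Since
$\|D_\delta\|\leq16/g^2$, the iterates remain in $\|\theta\|\leq1/g$.

\emph{Progress within a stage.} Use local coordinates at the start of the
stage, and abbreviate $\psi(w)=\Psi(w,1)$ and $U=\psi(0)$. The iterates are
$w_{j+1}=w_j-\widehat v_j/\Lambda$. Except with probability $O(1/n)$, we have
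$\|w_0\|\leq2\varepsilon$ and
$|\langle\nabla\psi(0),w_0\rangle|\leq\varepsilon^2$. Hence
$\psi(w_0)\leq U+2\Lambda\varepsilon^2$. The descent lemma, applied with the
base point moved to $w_j$, gives
\[
 \psi(w_{j+1})\leq\psi(w_j)-\frac\Lambda4\|w_{j+1}-w_j\|^2
 +\frac{\varepsilon^2}{\Lambda^3}.
\]
In particular, $\psi(w_j)\leq u_*+1$ throughout the stage. Summing and using
Cauchy--Schwarz,
\begin{equation}\label{eq:stage}
 \psi(w_T)\leq U+3\Lambda\varepsilon^2
 -\frac1{8\Lambda}\max_{j\leq T}\|w_j-w_0\|^2 .
\end{equation}
By Eq.~\ref{eq:rebase}, the next stage starts at the value
$U^+=\Psi(w_T,1-\Lambda^2\varepsilon^2)$, which is at most
$\psi(w_T)+\Lambda^3\varepsilon^2$. Thus $U^+\leq U+o(1)$. This settles the
case $U\leq u_*-\gamma$, so assume $U\in[u_*-\gamma,u_*]$.

\emph{A stage that moves far.} If
$\max_j\|w_j-w_0\|\geq\Lambda^3\varepsilon$, the last term of
Eq.~\ref{eq:stage} has size at least $\Lambda^5\varepsilon^2/8$. Hence
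$U^+<U$.

\emph{A stage that stays close.} Otherwise,
$\|w_j\|\leq2\Lambda^3\varepsilon$ for all $j$. With $H=\nabla^2\psi(0)$,
Taylor's theorem gives
\[
 \|\widehat v_j-\nabla\psi(0)-Hw_j\|
 \leq\varepsilon/\Lambda+\Lambda^7\varepsilon^2=2\varepsilon/\Lambda .
\]
Suppose the second case of Theorem~\ref{thm:landscape}(ii) holds. Let $\Pi$
project onto the eigenspaces of $H$ with eigenvalue at most $-\gamma$. Put
$z_j=\Pi w_j+H^{-1}\Pi\nabla\psi(0)$, with the inverse taken on this subspace.
Its dimension is at least $\gamma n$, so Anderson's inequality gives
$\|z_0\|\geq c\varepsilon$ except with probability $e^{-cn}$. Inductively,
\[
 \|z_{j+1}\|\geq\Big(1+\frac\gamma\Lambda\Big)\|z_j\|
 -\frac{2\varepsilon}{\Lambda^2}
 \geq\Big(1+\frac\gamma{2\Lambda}\Big)\|z_j\| .
\]
Therefore $\|w_T-w_0\|\geq(e^{\gamma\Lambda/3}-1)c\varepsilon
>\Lambda^3\varepsilon$, a contradiction.

It follows that $\partial_s\Psi(0,1)\geq\gamma$. The second-derivative bound
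then gives $\partial_s\Psi(w_T,s)\geq\gamma/2$ for
$1-\Lambda^2\varepsilon^2\leq s\leq1$. Consequently,
\[
 U^+\leq U+3\Lambda\varepsilon^2-\tfrac12\gamma\Lambda^2\varepsilon^2<U .
\]

The exceptional probabilities sum to $o(1)$ over all stages, which completes
the induction. At the final scale, Lemma~\ref{lem:estimator} shows that the
returned point has loss at most $\Lambda t\leq n^{-\alpha}$ with high
probability.
\end{proof}

\subsection{No Solutions Beyond the Threshold}

We use the following consequence of Dudley's entropy bound and the Borell--TIS
inequality \cite{blm}. Suppose a centered Gaussian process has variances at
most $v$, where $n^{-C}\leq v\leq C$. Suppose also that its covering number at
each radius $\eta\in(0,1)$ in the canonical metric is at most $(n/\eta)^{Cn}$.
Then
\begin{equation}\label{eq:sup}
 \Pr\Big(\text{the supremum exceeds }C'\sqrt{vn\log n}\Big)\leq e^{-n}.
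\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Define
$d(\theta,\theta')=g^2\Gamma\big((\|\hat\theta_l-\hat\theta'_l\|^2)_l\big)$.
Put $M=6/(1-\chi)$, $\lambda_0=\Lambda^{-M-1}$, and $\lambda_1=1/(4\Lambda)$.

\emph{Oscillation.} For $\lambda\in\{\lambda_0,\lambda_1\}$, consider the
process $\langle\omega,f(\theta)-f(\theta')\rangle$, indexed by unit vectors
$\omega$ and pairs with $d(\theta,\theta')\leq\lambda$. The kernel
$K(q^\circ)$ is positive semidefinite, so Lemma~\ref{lem:kernel}(i) and (iii)
bound the variance by $2\lambda$. At radii $\eta\geq m^{-c}$, the finite-width
error is negligible, and Euclidean nets for $\omega$ and the $\hat\theta_l$
give covering numbers $(n/\eta)^{O(n)}$. At smaller radii, the same bound
follows because there are only $m^{O(n)}$ feature tuples. By
Eq.~\ref{eq:sup}, with high probability,
\begin{equation}\label{eq:osc}
 d(\theta,\theta')\leq\lambda\quad\Longrightarrow\quad
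 \|f(\theta)-f(\theta')\|^2\leq\Lambda\lambda n .
\end{equation}

\emph{A net.} In the hemisphere of values of $\hat\theta_l$, choose a maximal
$(c\lambda_0/g^2)^{\nu_l/2}$-separated set, and take the product over $l$. By
the scaling of $\Gamma$, every $\theta$ has a net point $\theta'$ with
$d(\theta,\theta')\leq\lambda_0$. If $d(\theta',0)\leq\lambda$, then
$\hat\theta'_l$ is within $(C\lambda/g^2)^{\nu_l/2}$ of the pole. For
$\lambda\geq\lambda_0$, the number of such net points is thus at most
\[
 (C\lambda/\lambda_0)^{\sum_l\nu_l(k_l+1)/2}
 \leq(C\lambda/\lambda_0)^{(1+\chi)n/4}.
\]

\emph{Small balls.} Suppose $\Ls(\theta)\leq\Lambda^{-M}=\Lambda\lambda_0$. By
Eq.~\ref{eq:osc}, its net point satisfies
$\|f(\theta')-y\|^2\leq4\Lambda\lambda_0n$. Since $f(0)=0$ and $\|y\|^2=n$, the
same equation forces $d(\theta',0)>\lambda_1$.

Take $\lambda=2^j\lambda_1$ with $j\geq1$, and a net point with
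$\lambda/2<d(\theta',0)\leq\lambda$. At the pair $(\theta',\theta')$, the
number $2(1-q_l^\circ)$ is at most $2$ and at least the squared distance from
$\hat\theta'_l$ to the pole. Lemma~\ref{lem:kernel}(ii) and (iii) therefore
give $\Cov(f(\theta'))\succeq(\lambda/\Lambda)I$. Bounding the Gaussian density
by its maximum,
\[
 \Pr\big(\|f(\theta')-y\|^2\leq4\Lambda\lambda_0n\big)
 \leq(C\Lambda^2\lambda_0/\lambda)^{n/2}.
\]
The union bound over all these net points is at most
\[
 \sum_{j\geq1}\Big(C\Lambda^2\big(2^{-j}\lambda_0/\lambda_1\big)^{(1-\chi)/2}
 \Big)^{n/2}
 \leq\sum_{j\geq1}\big(C\Lambda^{-1}2^{-3j/M}\big)^{n/2}=o(1).\qedhere
\]
\end{proof}

\section{Related Work}

\subsection{Gradient-Free Optimization and Random Equations}

Our update is the Gaussian-smoothing estimator used in evolution strategies
\cite{salimans,nesterov}. Reducing the smoothing over time is graduated
optimization; Hazan, Levy, and Shalev-Shwartz \cite{hazan} analyze it under
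local strong convexity assumptions on the smoothed objectives. The comparison
between moving far and staying close in Section~\ref{sec:global} follows the
analysis of perturbed gradient descent by Jin et al.\ \cite{jin}. We take the
combination of hard forward passes, scalar losses, and per-layer random
subspaces from Le \cite{le}, who also studies linear cost weights and joint
perturbations of the blocks.

The closest precedent for the geometric argument is Hessian descent,
introduced by Subag \cite{subag} for spherical spin glasses. Montanari and
Subag \cite{ms} apply it to independent smooth Gaussian equations on a sphere,
and prove a matching bound for Lipschitz algorithms in \cite{ms2}. The
decomposition into Wishart and Gaussian matrices comes from their analysis, as
does the one-block form of the bracket in Eq.~\ref{eq:critical}. Huang and
Sellke \cite{hs} study optimization of spin glasses with several blocks. The
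smooth systems of \cite{ms} can have a gap between the existence of solutions
and the algorithmic threshold. Our equations come from a finite network, are
correlated, and have a different roughness exponent in each block. They can
outnumber the variables and are observed only through their sum of squares.
Theorem~\ref{thm:main} shows that they have no such gap.

\subsection{Hard Networks and Subspace Training}

The kernel recursion for wide networks is standard \cite{cho,daniely}. Di Lillo
et al.\ \cite{dilillo} show that the regularity exponent of an infinitely wide
Heaviside network, as a function of its input, halves with each layer. For
anisotropic Gaussian fields in fixed dimension, hitting of points is governed
by comparing the number of outputs with the sum of the reciprocal H\"older
exponents \cite{blx}. These two facts suggest the form of $\chi$, and our
converse adapts the usual covering argument for hitting probabilities. They do
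not supply an algorithm or a finite-width statement.

Threshold networks can have VC dimension superlinear in their number of
weights \cite{maass}. Constructive memorization bounds appear in
\cite{vershynin,rajput}. Replica calculations predict that the capacity per
weight of treelike sign networks diverges with width \cite{zp}. These works
concern binary labels and unrestricted weights. Recent training guarantees for
hard networks use straight-through gradients \cite{ste} or convex
reformulations \cite{udupi}, both of which require more than scalar losses.

Li et al.\ \cite{li} observed a critical dimension for training in random
subspaces. Larsen et al.\ \cite{larsen} relate it to the Gaussian width of a
projected sublevel set. For the model of Eq.~\ref{eq:model}, we compute the
critical dimensions and show that an efficient method attains them.

\section{Discussion}\label{sec:discussion}

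\subsection{What the Analysis Explains}

The derivatives of a smoothed jump grow as the radius shrinks, which is the
reason for fixing the resolution in \cite{le}. In our model, the same growth
is the source of the additional capacity. Each reduction of the radii exposes
new variation in the outputs, so the same coordinates can be used again to
reduce the residual. After rescaling by $D_\delta$, the derivative bounds are
the same at every resolution.

The proof also prescribes how to distribute effort across layers. A coordinate
in layer $l$ counts twice as much as one in layer $l+1$. Its probe radius is
of order $\delta^{\nu_l/2}$, the square of the order used in layer $l+1$. The
constants $\tau_l$ give $\tau_lA_l=\beta_l$, which is what lets
Lemma~\ref{lem:ineq} use the capacity of all layers at once.

\subsection{Limitations}

The large gain confines training to a small neighborhood of the
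initialization, where the examples decouple. We do not prove the same threshold
at gain one. The exponent in the width requirement grows exponentially with
depth, and the logarithmic factors are too large to guide a finite experiment.
The method needs full-batch losses, and its smallest probes are polynomially
small, so it also needs a corresponding numerical precision. We make no claim
about test error, weight quantization, discrete routing, or the boundary case
$\chi=1$.

\subsection{Questions Suggested by the Results}

It would be useful to know the smallest width at which a given loss is
attainable, and whether probes that change only a few coordinates can reach the
same threshold. Recurrent spiking networks raise a further question. A signal
can pass through the same thresholds many times, so the capacity of a
coordinate might grow with the number of time steps as well as with depth.

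\section{Conclusion}

For wide, high-gain random networks with step activations, symmetric
initialization, and separated inputs, per-layer subspaces can fit $n$ real
labels up to the threshold $n=\sum_l2^{L+1-l}k_l$. A forward-only method
reaches this threshold with a nearly linear number of scalar evaluations. In
this regime, the absence of derivatives costs no capacity, and the hard
operations reduce the required search dimension by a factor of up to $2^L$.

\appendix

\section{Proofs for the Network Covariance}\label{app:kernel}

The Hermite expansion writes $\Phi$ as a power series with nonnegative
coefficients summing to one. Since $\sigma$ is nonconstant, $\Phi<1$ on
$[0,1)$. Composition and the Schur product theorem give
\begin{equation}\label{eq:series}
 K(q)=\sum_{p\in\mathbb N^L}q^pM_p,\qquad M_p\succeq0,\qquad
 \sum_p(M_p)_{ii}=1 .
\end{equation}
Each entry of $M_p$ is a power series in $\langle a_i,a_j\rangle$ with
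nonnegative coefficients. Start the scalar recursion at $1-\Delta$, with every
$q_l=1+c$. For small $c$, all arguments of $\Phi$ remain below one. Hence
\begin{equation}\label{eq:offdiag}
 \sum_p(1+c)^{|p|}\,|(M_p)_{ij}|\leq1\qquad(i\ne j),
\end{equation}
where $|p|=\sum_lp_l$. For $s\in[0,4]^L$ and $q=\mathbf1-s/2$, we also use
$0\leq2(1-q^p)\leq|p|\,\|s\|_\infty$ and $\|s\|_\infty\leq C\Gamma(s)^2$. The
latter follows from $s_l+\Gamma_{l-1}=\Gamma_l^2/c_\sigma^2$ and the
boundedness of each $\Gamma_l$.

\paragraph{Proof of Lemma~\ref{lem:kernel}(i).}
For $i\ne j$, Eq.~\ref{eq:offdiag} gives
$|V_{ij}|\leq C\|s\|_\infty\leq C\Gamma^2$.

For the diagonal, take standard Gaussians $X,Y$ with
$\E(X-Y)^2=x\in[0,4]$. Their sum and difference are independent. The
probability that they lie on opposite sides of $x_j$ is therefore
$\pi^{-1}e^{-x_j^2/2}\sqrt x+O(x)$. The probability that two jumps lie between
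them is $O(x)$. Thus
\[
 2\big(1-\Phi(1-x/2)\big)=\E(\sigma(X)-\sigma(Y))^2=c_\sigma\sqrt x+O(x).
\]
Let $V_l=2(1-(K_l)_{ii})$. It equals the left side at
$x=s_l+V_{l-1}-s_lV_{l-1}/2$. Suppose
$V_{l-1}=\Gamma_{l-1}+O(\Gamma_{l-1}^2)$, and put $x'=s_l+\Gamma_{l-1}$. Then
$x=x'+O(x'^2)$, so $V_l=c_\sigma\sqrt{x'}+O(x')=\Gamma_l+O(\Gamma_l^2)$.
Induction from $V_0=0$ proves the claim. \qed

\paragraph{Proof of Lemma~\ref{lem:kernel}(ii).}
Let $p_0=C\log n$ and $\widetilde V(s)=2\sum_{|p|>p_0}(1-q^p)M_p$, so that
$V\succeq\widetilde V$. For large $C$, Eq.~\ref{eq:offdiag} bounds each
off-diagonal entry of $\widetilde V$ by $n^{-2}\|s\|_\infty$. Each diagonal
entry is at least $V_{ii}-p_0\|s\|_\infty\geq\Gamma-Cp_0\Gamma^2$. This is at
least $\Gamma/2$ when $\Gamma\leq c/\log n$.

The diagonal entries are nondecreasing in $s$ on $[0,2]^L$. For larger
$\Gamma$, shrink $s$ until $\Gamma=c/\log n$. In both cases, the diagonal is at
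least $c\Gamma(s)/\log n$. Gershgorin's theorem completes the proof. \qed

\paragraph{Proof of Lemma~\ref{lem:kernel}(iii).}
Both branches are values of a single network whose $l$th weight matrix is a
combination of $2k_l+1$ independent Gaussian matrices, with a unit coefficient
vector. The branches use the normalizations of $(1,\theta_l,0)$ and
$(1,0,\theta_l)$. Coefficient vectors have inner product $q_l$ within a branch
and $q_l^\circ$ across branches. It suffices to compare the feature inner
products of this single network with $K_l$, uniformly over coefficient vectors
and inputs. Let $e_l$ be the largest discrepancy at layer $l$, with $e_0=0$.

Given the preceding features of all inputs, the features at layer $l$ are
determined by the position of its coefficient vector relative to $O(nm)$
affine hyperplanes. There are at most $(Cnm)^{2k_l+1}$ possibilities.
Multiplying over layers gives $m^{O(n)}$ feature tuples.

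Condition on the earlier layers, and fix two attainable feature vectors
$h,h'$. The next inner product is an average over $m$ independent neurons. Its
summand is a fixed linear combination of indicators of intersections of at
most two halfspaces, in dimension $O(n)$. The Vapnik--Chervonenkis inequality
bounds the probability of a uniform deviation above $m^{-1/3}$ by
$m^{O(n)}e^{-cm^{1/3}}$. Since $m\geq n^4$, this remains $o(1)$ after a union
bound over $h,h'$.

The mean is $\E\sigma(X)\sigma(Y)$ for a Gaussian pair whose covariance is
within $2e_{l-1}$ of its ideal value. For positive semidefinite matrices,
\begin{equation}\label{eq:sqrt}
 \|S^{1/2}-S'^{1/2}\|\leq\|S-S'\|^{1/2}.
\end{equation}
We can thus couple the pair to the ideal one with mean squared distance
$O(e_{l-1})$. The activations then differ with probability
$O(\eta+e_{l-1}/\eta^2)$ for every $\eta>0$. Hence
$e_l\leq C(e_{l-1}^{1/3}+m^{-1/3})$, and $e_L\leq Cm^{-3^{-L}}$. \qed

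\paragraph{Proof of Lemma~\ref{lem:local}.}
For Euclidean vectors $x,x'$, write $\hat x=(1,x)/\sqrt{1+\|x\|^2}$. Then
\begin{equation}\label{eq:chart}
 \frac{\|x-x'\|^2}{(1+\|x\|^2)(1+\|x'\|^2)}
 \leq\|\hat x-\hat x'\|^2\leq\|x-x'\|^2 .
\end{equation}
The upper bound holds because projection onto the unit ball is a contraction.
The lower bound follows by comparing the chord with the sine of the angle. The
function $\Gamma$ is nondecreasing and satisfies
$\Gamma(\lambda s)\geq\lambda\Gamma(s)$ for $0\leq\lambda\leq1$. Also
$\Gamma[w]\leq C(1+\|w\|)$ and $\|\theta+D_\delta w\|\leq C(1+\|w\|)/g$.
Lemma~\ref{lem:kernel}(i) now shows that, at the points $\theta+D_\delta w$ and
$\theta+D_\delta w'$, every entry of
\[
 \delta^{-1}V\big(2(\mathbf1-q)\big)-\Gamma[w-w']\,I
\]
is at most $Cg^{-2}(1+\|w\|+\|w'\|)^3$ in absolute value. The finite-width
error is $O(\delta^{-1}m^{-3^{-L}})=O(n^{-21})$ per entry. Multiplying by $n$
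bounds the operator norm and proves Eq.~\ref{eq:cov}. Each $q^\circ_l$ is the
product of a function of one radius and the same function of the other, so
Eq.~\ref{eq:series} gives the claims about $R$.

At $\theta=0$, apply Eq.~\ref{eq:chart} also to vectors of the form $(x,0)$ and
$(0,x')$. The variance of each coordinate of $r(0,1)$ is then
\[
 \tfrac12\E\Big[\Gamma\big((\|Z_l\|^2+\|Z'_l\|^2)_l\big)-\Gamma[Z-Z']\Big]+o(1).
\]
Both arguments of $\Gamma$ converge to $\tau$, so this is $o(1)$. At $t=16$,
the mean of $r(0,1)$ is $-y/4$. Markov's inequality gives $U(0,16)\to1/16$.
\qed

\section{Geometry of the Smoothed Residual}\label{app:landscape}

\subsection{Derivative Bounds}

We first record a way to differentiate Gaussian averages of $\Gamma[v]$.
Suppose each $\|v_l\|^2$ lies in a fixed compact subset of $(0,\infty)$, except
with probability $e^{-cn}$. Split $\Gamma$ with a smooth cutoff in these $L$
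variables, equal to one on that set and compactly supported in
$(0,\infty)^L$. The first part has derivatives in $v$ of every fixed order
bounded independently of dimension, and can be differentiated under the
expectation. For the second part, differentiate the Gaussian density. This
introduces only polynomial factors in $n$, so its contribution is
exponentially small.

\paragraph{Proof of Theorem~\ref{thm:landscape}(i).}
Let $\partial$ be a derivative of order one, two, or three along unit
directions in $(w,s)$, and let $\omega\in\R^n$ be a unit vector. The variable
$\langle\omega,\partial r(w,s)\rangle$ integrates $\langle\omega,F\rangle$
against a derivative of a Gaussian density. For a derivative of order $j$, its
ratio to the density has every fixed $L^p$ norm bounded by $O(n^j)$.

Compute the variance using Eq.~\ref{eq:cov}. The constant term vanishes, the
term $-R$ contributes a nonpositive amount, and $E$ contributes $O(n^{-12})$.
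What remains is a mixed derivative of
\[
 -\tfrac12\E\,\Gamma[w-w'+D_sZ-D_{s'}Z']
\]
at $(w',s')=(w,s)$. It is $O(1)$ by the cutoff argument.

The features are bounded and all smoothing radii are at least $n^{-C}$. Hence
this Gaussian process is $n^{O(1)}$-Lipschitz, in its canonical metric, as a
function of $\theta,w,s,\omega$, and the directions. These range over a bounded
set of dimension $O(n)$. Eq.~\ref{eq:sup} gives, with probability at least
$1-Ce^{-n}$,
\begin{equation}\label{eq:dr}
 \|\partial r(w,s)\|\leq C\sqrt{n\log n}
\end{equation}
for all such $\partial$, $\|\theta\|\leq1/g$, $\|w\|\leq1$, and
$1/2\leq s\leq1$. If $U\leq u_*+2$, the same bound follows for $r$ itself. The
product rule bounds the derivatives of $\Psi$ by $C\log n\leq\Lambda/2$. \qed

\subsection{The Hessian Model}

The smooth function $w\mapsto\E\Gamma[w+Z-Z']$ is invariant under orthogonal
transformations of each block. Its Taylor polynomial of degree four thus has
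the form
\begin{equation}\label{eq:taylor}
 \text{constant}+\sum_lA_l^{(n)}\|w_l\|^2
 -\frac12\sum_{l,j}B^{(n)}_{lj}\|w_l\|^2\|w_j\|^2 .
\end{equation}
Differentiate in coordinate directions using the cutoff. Individual
coordinates of $Z-Z'$ tend to zero and its squared block norms tend to $\tau$.
Therefore $A^{(n)}\to A$ and $B^{(n)}\to B$.

Consider blocks of sizes $k_l-1$. Let $X$ have $n$ rows and independent
centered Gaussian entries, with variance $A_l^{(n)}/n$ in column block $l$. Let
$Y$ be an independent symmetric matrix with independent centered Gaussian
entries on and above the diagonal. Their variance is $2B_{lj}^{(n)}/n$ between
blocks $l$ and $j$, doubled on the main diagonal. For $u>0$ and $d\in\R^L$, set
\[
 \mathcal H(u,d)=X^\top X+\sqrt u\,Y+\diag(d_lI).
\]

\begin{lemma}[Negative spectrum]\label{lem:rmt}
There are $\gamma_0\in(0,u_*)$ and $\gamma_1>0$ such that, whenever
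\begin{equation}\label{eq:region}
 |u-u_*|\leq\gamma_0,\qquad \tfrac12\sum_l\nu_l\tau_ld_l\leq u+\gamma_0,
\end{equation}
the expected number of eigenvalues of $\mathcal H(u,d)$ that are at most
$-\gamma_0$ is at least $\gamma_1n$.
\end{lemma}

\begin{proof}
Choose $\gamma_0<\min\{u_*,1\}$ so small that, for $|u-u_*|\leq\gamma_0$,
\begin{equation}\label{eq:margin}
 2\gamma_0\Big(1+\sum_l\nu_l\tau_l\Big)
 +\big(\sqrt{2u}-\sqrt{2u_*}\big)^2<(\chi-1)b^2 .
\end{equation}
If no $\gamma_1$ exists, the expected count is $o(n)$ along some sequence of
dimensions and parameters satisfying Eq.~\ref{eq:region}. The norms $\|X\|$
and $\|Y\|$ have bounded moments of every order. If some $d_l$ tended to
$-\infty$, restriction to block $l$ would give $k_l-1$ eigenvalues below
$-\gamma_0$ with high probability. Thus $d$ is bounded below, and
Eq.~\ref{eq:region} bounds it above.

Pass to a subsequence on which $u$, $d$, and the expected spectral measures of
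the blocks converge. Normalized by $1/n$, the limit measure of block $l$ has
mass $\kappa_l$ and support in $[-\gamma_0,\infty)$. Let $S_l(z)$ be its
integral of $(\lambda-z)^{-1}$.

For $\operatorname{Im}z>0$, define
\[
 \mathcal R=\begin{pmatrix}\sqrt u\,Y+\diag(d_lI)-z&X^\top\\X&-I\end{pmatrix}^{-1}.
\]
Its upper left block is $(\mathcal H-z)^{-1}$, and
$\|\mathcal R\|\leq C_z(1+\|X\|)^2$. Expand the diagonal entries of
$\mathcal R^{-1}\mathcal R=I$. For an off-diagonal Gaussian entry $\zeta$ in
position $(i,j)$, integration by parts gives
\[
 \E[\zeta\mathcal R_{ji}]
 =-\operatorname{Var}(\zeta)\,\E[\mathcal R_{ii}\mathcal R_{jj}+\mathcal R_{ij}^2].
\]
Sum over the rows of a block and divide by $n$. The terms
$\mathcal R_{ij}^2$ and the diagonal Gaussian entries contribute $O(1/n)$. By
the Gaussian Poincar\'e inequality, block traces divided by $n$ have variance
$O(n^{-2})$, so expectations of their products factor in the limit. With $S_0$
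a subsequential limit of the normalized trace of the lower right block, we get
\[
 \kappa_l=S_l\Big(d_l-z-2u\sum_jB_{lj}S_j-A_lS_0\Big),\qquad
 1=-S_0\Big(1+\sum_jA_jS_j\Big).
\]
Eliminate $S_0$ and let $z\to-2\gamma_0$. This point lies to the left of all
the supports, so each $S_l$ has a finite positive limit. Consequently,
\[
 d_l+2\gamma_0=\frac{\kappa_l}{S_l}+2u\sum_jB_{lj}S_j
 -\frac{A_l}{1+\sum_jA_jS_j}.
\]
Multiply by $\nu_l\tau_l$ and sum. Lemma~\ref{lem:ineq} then contradicts
Eqs.~\ref{eq:region} and~\ref{eq:margin}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:landscape}(ii)}

\paragraph{Step 1: comparison at a fixed point.}
Fix $\theta$ and a unit vector $\omega\in\R^n$. In block $l$, choose a
hyperplane $\mathcal T_l$ orthogonal to $\theta_l$, and put
$\mathcal T=\bigoplus_l\mathcal T_l$. At $(w,s)=(0,1)$, let $J$ be the Jacobian
of $r/\sqrt n$ restricted to $\mathcal T$. Let $H_\omega$ be the Hessian of
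$\langle\omega,r\rangle/\sqrt n$ restricted to $\mathcal T$. On a block matrix,
a superscript $\circ$ denotes subtraction from each diagonal block of the
scalar matrix with the same trace.

A function of the radii $\|\theta_l+\delta^{\nu_l/2}w_l\|$ is invariant under
orthogonal transformations of each $\mathcal T_l$, and so is its smoothing. On
$\mathcal T$, that smoothing has zero gradient and block-scalar Hessian at the
origin. Thus neither $R$ nor the constant in Eq.~\ref{eq:cov} contributes to
the covariance of $(J,H_\omega^\circ)$.

By Eq.~\ref{eq:taylor}, the term $-\Gamma/2$ gives $J$ the covariance of $X$
and makes it uncorrelated with $H_\omega$. It gives $H_\omega$ the covariance
of $Y$, plus $2B_{lj}^{(n)}/n$ between any two diagonal entries in blocks $l$
and $j$. The operation $\circ$ removes this addition.

The term $E$ changes each covariance entry by $O(n^{-14})$, and there are
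$O(n^2)$ variables. By Eq.~\ref{eq:sqrt}, we can couple $(J,H_\omega^\circ)$
with $(X,Y^\circ)$ so that their Frobenius distance is $O(n^{-5})$, except
with probability $e^{-cn^2}$.

\paragraph{Step 2: concentration.}
Fix $(u,d)$ satisfying Eq.~\ref{eq:region}. Let $\phi:\R\to[0,1]$ be Lipschitz,
equal to one below $-3\gamma_0/4$ and zero above $-\gamma_0/2$. Let $\bar X$ be
the Frobenius projection of $X$ onto the convex set $\{\|X\|\leq\Lambda\}$. By
the Hoffman--Wielandt inequality,
\[
 \tr\phi\big(\bar X^\top\bar X+\sqrt u\,Y^\circ+\diag(d_lI)\big)
\]
is an $O(\Lambda)$-Lipschitz function of the underlying standard Gaussians.
With high probability, $\bar X=X$ and $\|Y-Y^\circ\|=o(1)$.
Lemma~\ref{lem:rmt} therefore bounds its mean below by $(\gamma_1-o(1))n$.
Gaussian concentration and Step~1 give the following statement, except with
probability $e^{-cn^2/\Lambda^2}$: if $\|J\|\leq\Lambda/2$, then
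\begin{equation}\label{eq:hess}
 J^\top J+\sqrt u\,H_\omega^\circ+\diag(d_lI)
\end{equation}
has at least $\gamma_1n/2$ eigenvalues that are at most $-\gamma_0/3$.

\paragraph{Step 3: uniformity.}
Take a net of $\{\|\theta\|\leq1/g\}$ with resolution $n^{-5}$ in local
coordinates. Take nets with resolution $1/n$ for $\omega$ and for the pairs
$(u,d)$ that satisfy Eq.~\ref{eq:region} and $\|d\|_\infty\leq\Lambda$. There
are $n^{O(n)}$ combinations, so Step~2 holds for all of them except with
probability $e^{-n}$. Eq.~\ref{eq:dr} bounds $\|J\|$ and $\|H_\omega\|$ by
$C\sqrt{\log n}$. At each net point $\theta$, the conclusion thus extends to
all $\omega$ and all such $(u,d)$, with $-\gamma_0/4$ in place of
$-\gamma_0/3$.

\paragraph{Step 4: the heat equation.}
At a net point with $|U-u_*|\leq\gamma_0$, choose
\[
 u=U(\theta,t),\qquad \omega=\frac r{\|r\|},\qquad
 d_l=\frac{\langle r,\Delta_{\mathcal T_l}r\rangle}{n(k_l-1)},
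\]
where $\Delta_{\mathcal T_l}$ is the Laplacian along $\mathcal T_l$. Then
Eq.~\ref{eq:hess} is exactly the restriction of $\frac12\nabla_w^2\Psi(0,1)$
to $\mathcal T$, and Eq.~\ref{eq:dr} gives $\|d\|_\infty\leq\Lambda$.

The coordinates of $D_sZ$ in block $l$ have variance
$s^{\nu_l}\tau_l/(2k_l)$. At $s=1$, the heat equation therefore reads
$\partial_sr=\sum_l\nu_l\tau_l\Delta_lr/(4k_l)$, with $\Delta_l$ the Laplacian
of the whole block. Eq.~\ref{eq:dr} controls the one omitted direction in each
block, and we obtain
\[
 \partial_s\Psi(0,1)=\tfrac12\sum_l\nu_l\tau_ld_l-u+o(1).
\]
If $\partial_s\Psi(0,1)\leq\gamma_0/2$, then Eq.~\ref{eq:region} holds. Step~3
and eigenvalue interlacing show that $\nabla_w^2\Psi(0,1)$ has at least
$\gamma_1n/2$ eigenvalues that are at most $-\gamma_0/2$.

By part~(i), passing from any $\theta$ to its net point changes $U$,
$\partial_s\Psi$, and $\nabla_w^2\Psi$ by $o(1)$. The theorem follows with
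$\gamma=\min\{\gamma_0/4,\gamma_1/2\}$. \qed

\section{Accuracy of the Update Direction}\label{app:estimator}

We prove Lemma~\ref{lem:estimator}. Fix an admissible base point, and write
$r=r(0,1)$, $\widetilde F=F-r$, and $\ell(z)=\|F(z)\|^2/n$. The field
$\widetilde F$ is linear in $\xi$. Its covariance $\mathcal C(z,z')$ is
obtained by centering Eq.~\ref{eq:cov} in both arguments under the probe law.
We write $O_*(\eta)$ for a function of the probes whose $L^p$ norm is
$O(\eta)$ for every fixed $p$, using the operator norm for matrices.

\paragraph{Step 1: the radial term.}
Put $e_l=\delta^{\nu_l}$ and $\varrho_l(z)=\|z_l+e_l^{-1/2}\theta_l\|$. By
Eq.~\ref{eq:series},
\[
 R(z,z')=\delta^{-1}\sum_pM_p\,\varphi_p(z)\varphi_p(z'),\qquad
 \varphi_p=\prod_l(1+e_l\varrho_l^2)^{-p_l/2}.
\]
Let $\mathcal G$ be the set on which $\|z\|\leq C$ and every
$\varrho_l(z)\geq c$. Gaussian concentration and Anderson's inequality give
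$\Pr(Z\notin\mathcal G)\leq e^{-cn}$. On $\mathcal G$, we also have
$e_l\varrho_l^2\leq1$. Throughout the box $c\leq\varrho_l\leq e_l^{-1/2}$,
\[
 \Big|\frac{\partial\varphi_p}{\partial\varrho_l}\Big|
 \leq p_le_l\varrho_l\exp(-p_le_l\varrho_l^2/4)
 \leq C\min\{\sqrt{p_le_l},1\}
 \leq C\sqrt{1-(\mathbf1-e/2)^p}.
\]
For $z,z'\in\mathcal G$, it follows that
\[
 \delta^{-1}\sum_pM_p\big(\varphi_p(z)-\varphi_p(z')\big)^2
 \preceq C\|\varrho(z)-\varrho(z')\|^2\,\delta^{-1}V(e).
\]
Lemma~\ref{lem:kernel}(i) gives $\|V(e)\|=O(\delta)$. Moreover,
$\|\varrho(Z)-\varrho(Z')\|=O_*(n^{-1/2})$, and $\|R\|\leq n^C$ everywhere.
Let $\widetilde R$ be $R$ centered in both arguments. Minkowski's inequality
shows that $\|\widetilde R(Z,Z)\|^{1/2}=O_*(n^{-1/2})$, and that this quantity
is bounded on $\mathcal G$. Positive semidefiniteness then gives
$\widetilde R(Z,Z')=O_*(1/n)$.

\paragraph{Step 2: the centered covariance.}
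Taylor expansion at $\tau$ yields
\[
 \Gamma[Z-Z']=1+\sum_lA_l\big(\|Z_l\|^2+\|Z'_l\|^2
 -2\langle Z_l,Z'_l\rangle-\tau_l\big)+O_*(1/n).
\]
Centering removes every term that depends on only one argument. With Step~1,
this gives
\begin{align}
 \mathcal C(Z,Z')&=\Big(\sum_lA_l\langle Z_l,Z'_l\rangle\Big)I+O_*(1/n),
 \label{eq:c1}\\
 \mathcal C(Z,Z)&=c_0(Z)I+O_*(1/n).\label{eq:c2}
\end{align}
Here $c_0(z)=\E\Gamma[z-Z']-\frac12\E\Gamma[Z-Z']$ is even, and
$c_0(Z)=\frac12+O_*(n^{-1/2})$. Also, $\|\mathcal C(z,z)\|$ is bounded on
$\mathcal G$ and is at most $n^C$ everywhere.

By Eq.~\ref{eq:c1}, the integral operator with kernel $\mathcal C$ under the
probe law has norm $O(1/n)$. Thus, when $\xi$ is replaced by any deterministic
unit vector, the resulting function $\widetilde F$ satisfies
\begin{equation}\label{eq:unit}
 \E_Z\|\widetilde F(Z)\|^2\leq C/n,\qquad
 \sup_{\mathcal G}\|\widetilde F\|\leq C,\qquad
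 \sup\|\widetilde F\|\leq n^C .
\end{equation}

\paragraph{Step 3: bias.}
The direction $\widehat v$ is a sample covariance. Expanding
$\ell=\|r+\widetilde F\|^2/n$ and differentiating the Gaussian density shows
that its mean over the probes is
\[
 \E_Z[\ell(Z)\Sigma^{-1}Z]
 =\nabla_w\Psi(0,1)+\frac1n\E_Z\big[\|\widetilde F(Z)\|^2\Sigma^{-1}Z\big].
\]
Take a unit vector $v$ supported in one block, and put
$\zeta=\sqrt n\langle v,Z\rangle$ and $\zeta'=\sqrt n\langle v,Z'\rangle$. The
component of the last term along $v$ is $O(n^{-1/2})$ times the quadratic form
$\xi^\top\mathcal A\xi=\E_Z[\zeta\|\widetilde F(Z)\|^2]$. We have
\[
 \tr\mathcal A=\E[\zeta\tr\mathcal C(Z,Z)]=O(1),\qquad
 \|\mathcal A\|_F^2=\E[\zeta\zeta'\|\mathcal C(Z,Z')\|_F^2]=O(n^{-1/2}).
\]
In both expressions, the leading term from Eq.~\ref{eq:c1} or~\ref{eq:c2} is
even in $Z$ and cancels against $\zeta$. The largest remaining term in the
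second expression has size $n\cdot n^{-1/2}\cdot n^{-1}$. Splitting at
$|\zeta|=\log n$ and using Eq.~\ref{eq:unit} gives
$\|\mathcal A\|\leq C(\log n)/n$.

By the Hanson--Wright inequality,
$|\xi^\top\mathcal A\xi|\leq Cn^{1/4}\sqrt\Lambda$ except with probability
$2e^{-n\Lambda}$. A union bound over a $1/2$-net of directions in each block
bounds the norm of the bias by $n^{-1/5}$, except with probability
$e^{-n\Lambda/2}$.

\paragraph{Step 4: variance.}
Let $\pi$ be the probe law weighted by $1+\|z\|^2$. For a deterministic $r_0$
with $\|r_0\|\leq C\sqrt n$, define
\[
 \bar r=\big(\|r_0\|^2+n/2\big)^{1/2},\qquad
 \Upsilon(z)=\|r_0+\widetilde F(z)\|-\bar r .
\]
For fixed $z$, Gaussian concentration places $\|r_0+\widetilde F(z)\|$ within
$O(\|\mathcal C(z,z)\|^{1/2})$ of $(\|r_0\|^2+\tr\mathcal C(z,z))^{1/2}$, in
$L^4$ over $\xi$. Eq.~\ref{eq:c2} therefore gives
$\E_\xi\|\Upsilon\|_{L^4(\pi)}^4=O(1)$.

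By Eq.~\ref{eq:unit}, the norms $\|\Upsilon\|_{L^2(\pi)}$ and
$\|\Upsilon\|_{L^4(\pi)}$ are Lipschitz in $\xi$, with constants
$O(n^{-1/2})$ and $O(n^{-1/4})$. Except with probability $2e^{-n\Lambda}$,
\[
 \|\Upsilon\|_{L^2(\pi)}^2\leq C\Lambda,\qquad
 \|\Upsilon\|_{L^4(\pi)}^4\leq Cn\Lambda^2 .
\]
Take a union bound over a unit-resolution net of vectors $r_0$. If
$U\leq u_*+2$, choose a net point within distance one of $r$. Then
$\big|\|F(z)\|-\bar r\big|\leq|\Upsilon(z)|+1$, and hence
\begin{equation}\label{eq:var}
 \int\big(\ell-\bar r^2/n\big)^2\,d\pi\leq C\Lambda^2/n,\qquad
 \bar r^2/n\leq C .
\end{equation}

The vector $\widehat v$ is the average, over pairs $i<j$, of
\begin{equation}\label{eq:pair}
 \tfrac12(\ell_i-\ell_j)\,\Sigma^{-1}(Z^i-Z^j).
\end{equation}
Since $\|\Sigma^{-1}\|=O(n)$, Eq.~\ref{eq:var} bounds the second moment of each
term by $Cn\Lambda^2$. Writing the average over pairs as an average over
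matchings gives
\[
 \E\|\widehat v-\E\widehat v\|^2\leq Cn\Lambda^2/N\leq C\Lambda^{-35}.
\]
Together with Step~3, Chebyshev's inequality bounds the probability of an error
above $\Lambda^{-9}/2$ by $C\Lambda^{-17}$. Eq.~\ref{eq:var} also gives
$\E_Z\ell(Z)\leq C$, so $\Pr(\ell(Z)>\Lambda)\leq C/\Lambda$.

\paragraph{Step 5: all base points.}
The exceptional events for $\xi$ have probability $O(e^{-n\Lambda/2})$. The
conclusions thus hold simultaneously on a net of $\{\|\theta\|\leq1/g\}$ with
local resolution $n^{-5}$, which has $n^{O(n)}$ points.

For any other $\theta$, the joint law of the $N$ query points is within total
variation distance $O(\sqrt{nN}\,n^{-5})=O(n^{-3})$ of the law at its net
point. By Eq.~\ref{eq:pair}, $\widehat v$ is the same function of the query
points in both cases, because it uses only their losses and differences.
Finally, Theorem~\ref{thm:landscape}(i) shows that $U$ and $\nabla_w\Psi$
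differ between the two base points by $O(\Lambda n^{-5})$. Both claims of
Lemma~\ref{lem:estimator} follow. \qed

\end{document}
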